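# FRÉCHET CALCULUS ON CONES OF EPIGRAPHICAL SETS AND APPLICATIONS TO SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Banach space ordered by a closed convex pointed cone $K$. The Rådström-type space generated by the $K$-bounded convex epigraphical sets has a non-Asplund completion as soon as $\dim X\ge 2$. We determine exactly when the fuzzy sum rule for Fréchet subdifferentials holds nevertheless on all finite powers of the embedded cone of sets. For the compact convex sets, this happens if and only if $X$ is Asplund. For the $K$-precompact convex sets, it happens if and only if the bounded parts of the dual cone are weak\* fragmented by the norm and by Thompson's metric. For all $K$-bounded convex sets, it happens if and only if $X$ is finite dimensional and $K$ is polyhedral. In the positive cases we obtain an extremal principle and a chain rule. We also derive a multiplier rule for set optimization problems with continuous, compact convex valued objectives in an Asplund space ordered by a solid cone.

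**Keywords.** Asplund space; Epigraphical sets; Fuzzy sum rule; Rådström embedding; Set optimization.

## 1. INTRODUCTION

This paper determines when a Fréchet subdifferential calculus exists for functions whose variable is a convex set. Extending the theorem of Rådström [20], Durea and Stamate [5] embedded the cone $\mathscr C_K(X)$ of $K$-bounded convex epigraphical sets into an ordered normed space $\mathscr G_K(X)$. This turns a set optimization problem into a vector problem. They derived primal optimality conditions and left open the construction of a calculus, pointing to the lack of completeness and of the Asplund property [5, Section 5]. The difficulty is real. On a Banach space, the fuzzy sum rule and the extremal principle are each equivalent to the Asplund property, by the work of Ioffe [12], Fabian [9], and Mordukhovich and Shao [17].

However, a set optimization problem involves only the embedded cone, and this cone is complete when $X$ is a Banach space. We show that it can carry the calculus although the space it spans is not Asplund. More precisely, the fuzzy sum rule holds on all finite powers of

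- the cone of compact convex subsets of $X$ if and only if $X$ is Asplund (Theorem 3.1);
- the cone of $K$-precompact convex epigraphical sets if and only if $(X,K)$ satisfies the fragmentability condition of Definition 3.1 (Theorem 3.1);
- the whole cone $\mathscr C_K(X)$ if and only if $X$ is finite dimensional and $K$ is polyhedral (Theorem 3.2).

The first statement extends Fabian's theorem from points to compact convex sets. When $K-K$ is closed, the condition in the second one says that $X$ is Asplund, $K$ is finite dimensional, and the dual cone of $K$ in $(K-K)^*$ has at most countably many extreme rays. No separability is assumed.

We mention the closest earlier work. The calculus in [4, 7] concerns derivatives and operator-valued subgradients of set-valued maps, and that in [15, 16] uses normals to graphs in products of Asplund spaces. Incomplete spaces are treated in [14], with Dini–Hadamard constructions and differentiable inner maps. The embedding of [5] is extended to a larger class of sets in [6]. A Fermat rule for Lipschitz set optimization problems is proved in [1], and subdifferentials of general suprema are estimated in [19]. To our knowledge, none of these works gives a Fréchet sum rule for functions of a set.

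The proof rests on the following observation. Concavity makes the variation of a support function between two close functionals a small fraction of its weak\* modulus of continuity, and this modulus is a Lipschitz function of the set. We combine this with two known devices. One is the selection by transfinite fragmentation of Jayne and Rogers [13]. The other is the use of small corrections that force a supremum to be attained at a finite stage, familiar from polyhedral renormings [2, 10].

Section 2 fixes the notation. Section 3 proves the characterizations. Section 4 has two subsections, one for further calculus rules and one for set optimization. Section 5 comments on the scope of the results.

## 2. PRELIMINARIES

Throughout, $X\neq\{0\}$ is a real Banach space with closed unit ball $D_X$, and $K\subset X$ is a closed convex pointed cone, possibly $\{0\}$. We put
$$K^+=\{p\in X^*\mid p(k)\ge 0,\ \forall k\in K\},\qquad P=K^+\cap D_{X^*}.$$
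Unless stated otherwise, subsets of dual spaces carry the weak\* topology, so $P$ is compact. Since $K$ is closed and pointed, $K^+$ separates the points of $X$.

As in [5], $\mathscr C_K(X)$ consists of the nonempty closed convex sets $A$ such that $A+K=A$ and $A\subset rD_X+K$ for some $r>0$. It is a cone under the closed Minkowski sum, with neutral element $K$, and it is complete for the Pompeiu–Hausdorff distance $h$. For $A\in\mathscr C_K(X)$, the function
$$m_A(p)=\inf p(A),\qquad p\in K^+,$$
is finite, superadditive and positively homogeneous. It depends additively on $A$, and the separation theorem gives Hörmander's formula (see [11])
$$h(A,B)=\sup_{p\in P}|m_A(p)-m_B(p)|.$$
We therefore identify $A$ with $m_A$, and $\mathscr G_K(X)$ with the space of differences $m_A-m_B$ under the supremum norm on $P$. The functionals $T_p$ of [5, Proposition 3.5] become the evaluations $T_p(u)=u(p)$.

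Let $\mathscr P_K(X)$ be the closure in $\mathscr C_K(X)$ of the family of sets $\operatorname{conv}N+K$ with $N$ nonempty and finite. We call its members *$K$-precompact*. It is a complete subcone, and it contains every $K$-compact member of $\mathscr C_K(X)$. For $K=\{0\}$, it is the cone of nonempty compact convex sets. If $A\in\mathscr P_K(X)$, then $m_A$ is continuous on bounded subsets of $K^+$, being a uniform limit there of finite minima of continuous functions.

**Remark 2.1.** If $\dim X<\infty$ and $K$ is polyhedral, then $\mathscr P_K(X)=\mathscr C_K(X)$. Indeed, $m_A$ is finite, concave and upper semicontinuous on the polyhedral set $K^+$, hence continuous [21, Theorems 10.2 and 20.5]. If $(a_i)$ is dense in $A$, Dini's theorem shows that $\min_{i\le n}p(a_i)\to m_A(p)$ uniformly on $P$.

**Remark 2.2.** If $\dim X\ge2$, the completion of the span of $\mathscr P_K(X)$ is not Asplund. Take linearly independent $p_0,p_1\in P$, put $p_t=(1-t)p_0+tp_1$, and choose $x,y\in X$ with $p_t(x)=1$ and $p_t(y)=t$ for $t\in[0,1]$. The functions
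$$p\mapsto\max\{0,\ |p(x)|-n|p(y-rx)|\},\qquad n\in\mathbb N,\ r\in\mathbb Q,$$
belong to that span and have norm at most $\|x\|$. On the separable space they generate, the uncountably many functionals $T_{p_t}$ are uniformly separated.

Let $W$ be a subset of a normed space $E$, and let $\varphi:W\to\mathbb R\cup\{+\infty\}$ be finite at $w$. The Fréchet subdifferential $\widehat\partial\varphi(w)$ is the set of all $T\in E^*$ such that, for every $\eta>0$, the point $w$ is a local minimum on $W$ of $\varphi-T+\eta\|\cdot-w\|$. This is the usual notion for the extension of $\varphi$ by $+\infty$. For $\varphi=0$, it is the Fréchet normal cone $\widehat N(W,w)$. Products carry the maximum norm.

**Definition 2.1.** The *fuzzy sum rule holds on $W$* if the following is true. Let $\varphi_1:W\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, $\varphi_2:W\to\mathbb R$ be Lipschitz, $\bar T\in\widehat\partial(\varphi_1+\varphi_2)(\bar w)$, and $\varepsilon>0$. Then there exist $w_i\in W$ and $T_i\in\widehat\partial\varphi_i(w_i)$, $i=1,2$, such that
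$$\|w_i-\bar w\|<\varepsilon,\qquad|\varphi_i(w_i)-\varphi_i(\bar w)|<\varepsilon,\qquad\|T_1+T_2-\bar T\|<\varepsilon.$$

We use two classical results. First, $X$ is Asplund if and only if every nonempty bounded subset of $X^*$ has nonempty relatively open subsets of arbitrarily small norm diameter ([18]; see also [3, Section I.5]).

The second is Ekeland's principle [8]. Let $g$ be lower semicontinuous and bounded below on a complete metric space $(S,\varrho)$, let $g(v)<\infty$, and let $\eta>0$. Then there is $w\in S$ that minimizes $g+\eta\varrho(\cdot,w)$ and satisfies $g(w)+\eta\varrho(w,v)\le g(v)$. We call $w$ an *$\eta$-Ekeland point of $g$ issued from $v$*.

## 3. A FUZZY SUM RULE FOR EPIGRAPHICAL SETS

We begin with the condition that governs the calculus.

**Definition 3.1.** A set $O\subset K^+$ is *$\varepsilon$-small* if
$$\|p-q\|\le\varepsilon\quad\text{and}\quad(1+\varepsilon)p-q\in K^+,\qquad\forall p,q\in O.$$
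We call $(X,K)$ an *Asplund pair* if, for every $\varepsilon>0$, every nonempty bounded subset of $K^+$ has a nonempty relatively open $\varepsilon$-small subset.

The second requirement on $O$ says that its diameter in Thompson's metric [22] is at most $\log(1+\varepsilon)$. (This is an extended pseudometric on $K^+$.) By scaling and taking closures, it is enough to test the definition on compact subsets of $P$. The pair $(X,\{0\})$ is an Asplund pair exactly when $X$ is Asplund. A finite product of Asplund pairs is an Asplund pair, as one sees by treating the coordinates successively.

Let $\mathcal U$ be the family of closed absolutely convex weak\* neighborhoods of $0$ in $X^*$. For $U\in\mathcal U$ and $A\in\mathscr P_K(X)$, put
$$\omega_U(A)=\sup\{m_A(p)-m_A(q)\mid p,q\in2P,\ p-q\in U\}.$$
The function $\omega_U$ is nonnegative and $4$-Lipschitz with respect to $h$. For fixed $A$, the number $\omega_U(A)$ can be made arbitrarily small by the choice of $U$, because $m_A$ is uniformly continuous on the compact set $2P$.

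**Lemma 3.1.** *Let $\{p,q\}\subset P$ be $\eta$-small, and let $p-q\in\eta U$. Then*
$$|m_A(p)-m_A(q)|\le\eta\,\omega_U(A),\qquad\forall A\in\mathscr P_K(X).$$

*Proof.* The functional $p'=p+\eta^{-1}(p-q)$ belongs to $2P$, and $p-p'\in U$. Since $(1+\eta)p=q+\eta p'$, superadditivity gives
$$m_A(q)-m_A(p)\le\eta\,(m_A(p)-m_A(p'))\le\eta\,\omega_U(A).$$
Now exchange $p$ and $q$. □

**Lemma 3.2.** *Let $(X,K)$ be an Asplund pair and $\eta>0$. One can choose a point $p_V\in V$ in every nonempty compact set $V\subset P$ so that the following holds. If $(V_j)$ is a decreasing sequence of such sets with intersection $V$, then $\{p_{V_j},p_V\}$ is $\eta$-small for all large $j$.*

*Proof.* Put $P_0=P$. As long as $P_\alpha\ne\emptyset$, let $P_{\alpha+1}=P_\alpha\setminus O_\alpha$, where $O_\alpha$ is a nonempty relatively open $\eta$-small subset of $P_\alpha$. Take intersections at limit ordinals. These compact sets are eventually empty.

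By compactness, the first ordinal $\beta$ with $V\cap P_\beta=\emptyset$ is a successor, say $\alpha(V)+1$. Choose $p_V\in V\cap P_{\alpha(V)}\subset O_{\alpha(V)}$.

If $(V_j)$ decreases to $V$, the ordinals $\alpha(V_j)$ are nonincreasing, so they are eventually equal to some $\alpha$. Compactness gives $V\cap P_\alpha\neq\emptyset$, whence $\alpha(V)=\alpha$. Thus $p_{V_j}$ and $p_V$ lie in $O_\alpha$ for large $j$. □

The next result is the main step. It replaces a maximum over infinitely many scalarizations by one finite combination of them.

**Proposition 3.1.** *Let $(X,K)$ be an Asplund pair, $(S,\varrho)$ be a complete metric space, and $F,G:S\to\mathscr P_K(X)$ be $1$-Lipschitz. Let $\Sigma\subset\{-1,1\}\times P$ be nonempty and compact, and put*
$$u_w=m_{F(w)}-m_{G(w)},\qquad\psi(w)=\max_{(s,p)\in\Sigma}s\,u_w(p).$$
*Suppose that $\varphi:S\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and that $\varphi+\psi$ attains a finite minimum at $\bar w$. Then, for every $\varepsilon\in(0,1)$, there exist $w\in S$ and $T\in\operatorname{conv}\{sT_p\mid(s,p)\in\Sigma\}$ such that:*

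*(i) $\varrho(w,\bar w)<\varepsilon$ and $|\varphi(w)-\varphi(\bar w)|<\varepsilon$;*

*(ii) $w$ is a local minimum of $v\mapsto\varphi(v)+T(u_v)+\varepsilon\varrho(v,w)$;*

*(iii) $w$ is a global minimum of $\varphi+3\varrho(\cdot,w)$.*

*Proof.* Put $\eta=\varepsilon/11$, and take the points $p_V$ of Lemma 3.2 for this $\eta$. Choose $\delta>0$ with $2\delta+4\delta/\eta<\varepsilon$, and let $\delta_j=2^{-j-2}\delta$ for $j\ge0$. The function $\psi$ is $2$-Lipschitz.

*Step 1: a sequence of corrections.* Start with $w_0=\bar w$ and $\psi_0=\psi$. Given $w_j$ and $\psi_j\ge\psi$, choose $U_j\in\mathcal U$ such that the $8$-Lipschitz function
$$t_j(v)=\omega_{U_j}(F(v))+\omega_{U_j}(G(v))$$
satisfies $t_j(w_j)\le\delta_j$. Write $\Sigma$ as the union of a finite family $\mathcal V_j$ of nonempty compact sets $\{s\}\times V$ with $V-V\subset\eta U_j$. For $j\ge1$, do this so that each member of $\mathcal V_{j-1}$ is a union of members of $\mathcal V_j$. Define
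$$\chi_j(v)=\max_{\{s\}\times V\in\mathcal V_j}s\,u_v(p_V)+\eta\,t_j(v)+\delta_j,\qquad\psi_{j+1}=\max\{\psi_j,\chi_j\}.$$
Let $w_{j+1}$ be an $\eta$-Ekeland point of $\varphi+\psi_{j+1}$ issued from $w_j$.

Since $\psi_{j+1}(w_j)\le\psi_j(w_j)+2\delta_j$, summation gives
$$(\varphi+\psi_k)(w_k)+\eta\sum_{j<k}\varrho(w_j,w_{j+1})\le(\varphi+\psi)(\bar w)+\delta. \tag{3.1}$$
The first term is at least $(\varphi+\psi)(\bar w)$. Hence $\sum_j\varrho(w_j,w_{j+1})\le\delta/\eta$, and $(w_j)$ converges to some $w_\infty$.

*Step 2: $\psi_k(w_k)>\psi(w_k)$ for some $k$.* Suppose not. Then $\chi_j(w_k)\le\psi(w_k)$ whenever $j<k$, so
$$\chi_j(w_\infty)\le\psi(w_\infty),\qquad\forall j. \tag{3.2}$$
Write $u=u_{w_\infty}$, and take $(s,p)\in\Sigma$ with $su(p)=\psi(w_\infty)$. There is a decreasing sequence of sets $V_j\ni p$ with $\{s\}\times V_j\in\mathcal V_j$. Let $V$ be its intersection. Since $p-p_V\in U_j$ for every $j$,
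$$|u(p)-u(p_V)|\le t_j(w_\infty)\le\delta_j+8\varrho(w_j,w_\infty)\to0.$$
Thus $su(p_V)=\psi(w_\infty)$. For large $j$, the set $\{p_{V_j},p_V\}$ is $\eta$-small, and $p_{V_j}-p_V\in\eta U_j$. Lemma 3.1 yields
$$su(p_{V_j})\ge\psi(w_\infty)-\eta\,t_j(w_\infty).$$
So $\chi_j(w_\infty)\ge\psi(w_\infty)+\delta_j$, which contradicts (3.2).

*Step 3: smoothing a finite maximum.* Fix $k$ as in Step 2. We can write $\psi_k=\max\{\psi,g_1,\dots,g_n\}$, where
$$g_i(v)=s_iu_v(p_i)+r_i(v),\qquad(s_i,p_i)\in\Sigma,$$
and each $r_i$ is $8\eta$-Lipschitz. For $\beta>0$, put
$$g=\beta^{-1}\log\sum_{i=1}^n\exp(\beta g_i),\qquad\widetilde\psi=\max\{\psi,g\}.$$
Then $\widetilde\psi$ is $(2+8\eta)$-Lipschitz and $\psi_k\le\widetilde\psi\le\psi_k+\beta^{-1}\log n$. Let $w$ be a $2\eta$-Ekeland point of $\varphi+\widetilde\psi$ issued from $w_k$. Since $2+10\eta<3$, assertion (iii) holds.

The point $w_k$ minimizes $\varphi+\psi_k+\eta\varrho(\cdot,w_k)$, so $\eta\varrho(w,w_k)\le\beta^{-1}\log n$. Take $\beta$ so large that $\beta^{-1}\log n\le\delta$ and $w$ lies in the open set $\{\psi_k>\psi\}$. On that set, $\widetilde\psi=g$. Put
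$$\lambda_i=\frac{\exp(\beta g_i(w))}{\sum_l\exp(\beta g_l(w))},\qquad T=\sum_i\lambda_is_iT_{p_i}.$$
Since $g$ is a smooth function of the Lipschitz functions $g_i$, as $v\to w$ we have
$$g(v)-g(w)\le T(u_v-u_w)+8\eta\varrho(v,w)+o(\varrho(v,w)).$$
As $10\eta<\varepsilon$, this proves (ii).

Finally, $\varrho(w,\bar w)\le2\delta/\eta$, and (3.1) gives $0\le(\varphi+\psi)(w)-(\varphi+\psi)(\bar w)\le2\delta$. Hence $|\varphi(w)-\varphi(\bar w)|\le2\delta+4\delta/\eta$, and (i) follows. □

Iterating this proposition produces exact Fréchet subgradients.

**Lemma 3.3.** *Let $(X,K)$ be an Asplund pair, $W\subset\mathscr P_K(X)$ be closed, and $\varphi:W\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. Suppose that $\varphi+\lambda h(\cdot,w_0)$ has a finite local minimum at $w_0$, where $\lambda>0$. Then, for every $\varepsilon>0$, there exist $w\in W$ and $T\in\widehat\partial\varphi(w)$ with*
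$$h(w,w_0)<\varepsilon,\qquad|\varphi(w)-\varphi(w_0)|<\varepsilon,\qquad\|T\|\le2\lambda.$$

*Proof.* Put $\lambda_k=2^{-k}\lambda$. We construct closed balls $W_k$ of $W$, with centers $w_k$ and radii $\rho_k>0$, and functionals $T_k$ with $\|T_k\|\le\lambda_k$. With $\varphi_k=\varphi+\sum_{j<k}T_j$, the point $w_k$ will minimize $\varphi_k+\lambda_kh(\cdot,w_k)$ on $W_k$. Choose $\rho_0$ so that this holds for $k=0$ and $(1+\lambda)\rho_0<\varepsilon$.

Given $W_k$, apply Proposition 3.1 to $\varphi_k/\lambda_k$ on $W_k$, with $F(v)=v$, $G(v)=w_k$, $\Sigma=\{-1,1\}\times P$, and a sufficiently small tolerance. We obtain $w_{k+1}$ and $T_k$ such that
$$h(w_{k+1},w_k)\le2^{-k}\rho_k/4,\qquad|\varphi(w_{k+1})-\varphi(w_k)|\le\lambda_k\rho_k/4,$$
$$\varphi_k(v)\ge\varphi_k(w_{k+1})-3\lambda_kh(v,w_{k+1}),\qquad\forall v\in W_k, \tag{3.3}$$
and $w_{k+1}$ is a local minimum of $\varphi_{k+1}+\lambda_{k+1}h(\cdot,w_{k+1})$. Choose $\rho_{k+1}\le\rho_k/2$ so that this minimum is global on $W_{k+1}$. Then $W_{k+1}\subset W_k$.

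The sequence $(w_k)$ converges to some $w\in W$. Summation and lower semicontinuity give
$$h(w,w_k)\le2^{-k}\rho_k/2,\qquad\varphi(w)\le\varphi(w_k)+\lambda_k\rho_k/2. \tag{3.4}$$
Together with $\varphi(w)\ge\varphi(w_0)-\lambda\rho_0$, this proves the first two estimates. Put $T=-\sum_kT_k$, so that $\|T\|\le2\lambda$.

Since $\varphi_k-\varphi$ is $2\lambda$-Lipschitz, (3.4) for the index $k+1$ gives $\varphi_k(w)\le\varphi_k(w_{k+1})+\lambda_k\rho_{k+1}$. If $v\in W_k\setminus W_{k+1}$, then $\rho_{k+1}<h(v,w_{k+1})\le2h(v,w)$. So (3.3) yields $\varphi_k(v)\ge\varphi_k(w)-8\lambda_kh(v,w)$, and therefore
$$(\varphi-T)(v)\ge(\varphi-T)(w)-10\lambda_kh(v,w).$$
The sets $W_k$ are neighborhoods of $w$ in $W$ with intersection $\{w\}$, and $\lambda_k\to0$. Hence $T\in\widehat\partial\varphi(w)$. □

**Proposition 3.2.** *If $(X,K)$ is an Asplund pair, then the fuzzy sum rule holds on every closed set $W\subset\mathscr P_K(X)$. If $\varphi_2$ is $L$-Lipschitz with $L>0$, one can also require $\|T_2\|\le L+\varepsilon$.*

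*Proof.* Take the data of Definition 2.1 and $0<\eta<\varepsilon/8$. Let $W_0$ be a closed ball of $W$ centered at $\bar w$ on which $\bar w$ minimizes $\varphi_1+\varphi_2-\bar T+\eta h(\cdot,\bar w)$. Then $(\bar w,\bar w)$ minimizes on $W_0\times W_0$ the function
$$\varphi_1(v_1)-\bar T(v_1)+\eta h(v_1,\bar w)+\varphi_2(v_2)+L\,h(v_1,v_2).$$
Divide by $L$ and apply Proposition 3.1 with $\psi(v_1,v_2)=h(v_1,v_2)$ and a small tolerance. We obtain $T$ with $\|T\|\le L$, and points $v_1,v_2$ that are local minima on $W$ of
$$\varphi_1-\bar T+T+2\eta h(\cdot,v_1)\qquad\text{and}\qquad\varphi_2-T+2\eta h(\cdot,v_2),$$
respectively. All terms except $\varphi_1$ are Lipschitz, so we can take $v_i$ and $\varphi_i(v_i)$ as close as we wish to $\bar w$ and $\varphi_i(\bar w)$. Lemma 3.3 now gives the required points $w_i$ and functionals $T_i\in\widehat\partial\varphi_i(w_i)$, with
$$\|T_1-\bar T+T\|\le4\eta,\qquad\|T_2-T\|\le4\eta.\qquad□$$

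For the converse, we adapt the classical argument that relates second differences of support functions to slices (see [18]). In a cone one can only add sets, and for this reason we use two variables.

**Lemma 3.4.** *Let $\mathscr H$ be $\mathscr P_K(X)$ or $\mathscr C_K(X)$, and suppose that the fuzzy sum rule holds on $\mathscr H\times\mathscr H$. Let $\Delta\subset\mathscr G_K(X)^*$ be nonempty and bounded, and let $\delta>0$. Then there exist $A,B\in\mathscr H$ and $\gamma>0$ such that, with $u=m_A-m_B$, any two elements $R,R'$ of the slice*
$$\Big\{R\in\Delta\ \Big|\ R(u)>\sup_{Q\in\Delta}Q(u)-\gamma\Big\}$$
*satisfy $|R(C)-R'(C)|\le\delta$ for every $C\in\mathscr H$ with $h(C,K)\le1$.*

*Proof.* The function $\sigma(A,B)=\sup_{R\in\Delta}R(m_A-m_B)$ is Lipschitz. Apply the sum rule to $(-\sigma)+\sigma=0$. We obtain $T_1\in\widehat\partial(-\sigma)(A,B)$ and $T_2\in\widehat\partial\sigma(A',B')$ with $\|T_1+T_2\|<\delta/5$.

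Let $C\in\mathscr H$ with $h(C,K)\le1$. Since $\sigma$ is constant in the direction $(C,C)$, we have $T_2(C,C)\le0$, whence $T_1(C,C)\ge-\delta/5$. By the definition of $\widehat\partial(-\sigma)$, there is $r>0$, independent of $C$, such that
$$\sigma(A+rC,B)+\sigma(A,B+rC)\le2\sigma(A,B)-rT_1(C,C)+\tfrac25r\delta\le2\sigma(A,B)+\tfrac35r\delta.$$
Here the sums are taken in $\mathscr G_K(X)$. Put $\gamma=r\delta/5$. For $R,R'$ in the slice, the left-hand side is at least $2\sigma(A,B)-2\gamma+r(R(C)-R'(C))$. The conclusion follows. □

**Theorem 3.1.** *The following assertions are equivalent:*

*(i) $(X,K)$ is an Asplund pair;*

*(ii) for every Asplund space $Z$ and every $n\ge1$, the fuzzy sum rule holds on every closed subset of $Z\times\mathscr P_K(X)^n$;*

*(iii) the fuzzy sum rule holds on $\mathscr P_K(X)\times\mathscr P_K(X)$.*

*In particular, the rule holds on all finite powers of the cone of nonempty compact convex subsets of $X$ if and only if $X$ is Asplund.*

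*Proof.* (i)⇒(ii). The space $X'=Z\times X^n$ and the cone $K'=\{0\}\times K^n$ form an Asplund pair. The map
$$(z,A_1,\dots,A_n)\mapsto\{z\}\times A_1\times\dots\times A_n$$
sends $Z\times\mathscr P_K(X)^n$ into $\mathscr P_{K'}(X')$. It is the restriction of the linear isometry that sends $(z,u_1,\dots,u_n)$ to the function $(z^*,p_1,\dots,p_n)\mapsto z^*(z)+\sum_iu_i(p_i)$. Closed subsets have complete, hence closed, images. So Proposition 3.2 applies.

(ii)⇒(iii) is clear.

(iii)⇒(i). Let $\Delta\subset P$ be nonempty and $\varepsilon>0$. The set $\{0\}$ is $\varepsilon$-small, so assume $\Delta\ne\{0\}$. Choose $x\in D_X$ and $c\in(0,1)$ such that $\Delta'=\{p\in\Delta\mid p(x)>c\}$ is nonempty. Apply Lemma 3.4 to $\{T_p\mid p\in\Delta'\}$ with $\delta=c\varepsilon/(1+\varepsilon)$. Since $u$ is continuous on $P$, the slice gives a nonempty relatively open set $O\subset\Delta$ contained in $\Delta'$.

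Let $p,q\in O$. Testing with $C=y+K$ for $y\in D_X$ gives $\|p-q\|\le\delta\le\varepsilon$. Next, let $k\in K$ with $q(k)>0$, and rescale it so that $q(k)=c$. For $C=\operatorname{conv}\{x,k\}+K$, we have $m_C(r)=\min\{r(x),r(k)\}\in[-1,1]$ for all $r\in P$. Hence
$$p(k)\ge m_C(p)\ge m_C(q)-\delta=c-\delta=q(k)/(1+\varepsilon).$$
Thus $(1+\varepsilon)p-q\in K^+$, and $O$ is $\varepsilon$-small. □

We now make condition (i) explicit. The hypothesis below covers finite dimensional cones, solid cones, and positive cones of Banach lattices.

**Proposition 3.3.** *Suppose that $Y=K-K$ is closed, and let $K_Y^+\subset Y^*$ be the dual cone of $K$ in $Y$. Then $(X,K)$ is an Asplund pair if and only if $X$ is Asplund, $\dim Y<\infty$, and $K_Y^+$ has at most countably many extreme rays.*

*Proof.* We may assume $K\ne\{0\}$. Suppose that $(X,K)$ is an Asplund pair, and let $\pi:X^*\to Y^*$ be the restriction map. We first check that $(Y,K)$ is an Asplund pair. Given a nonempty compact set $\Delta_0\subset K_Y^+\cap D_{Y^*}=\pi(P)$, choose a minimal compact set $\Delta\subset P$ with $\pi(\Delta)=\Delta_0$. If $O\subset\Delta$ is nonempty, relatively open and $\varepsilon$-small, then $\Delta_0\setminus\pi(\Delta\setminus O)$ is nonempty and relatively open. It is $\varepsilon$-small because it lies in $\pi(O)$.

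Order $Y^*$ by $K_Y^+$. Let $q$ belong to a relatively open $1$-small subset of $\pi(P)$. For $p\in\pi(P)$, this subset contains $q+t(p-q)$ for small $t>0$, so $tp\le(1+t)q$. Hence $K_Y^+$ lies in the span of the order interval $I=[0,q]$. This interval is pointwise bounded on the Banach space $Y=K-K$, so it is compact.

Applying the definition twice, we find a nonempty relatively open set $O\subset I$ such that both $O$ and $q-O$ are $1$-small. Then $2p-p'\in I$ for all $p,p'\in O$. Taking $p'=p+t(r-p)$ with $r\in I$ and $t$ small, and using convexity, we deduce that
$$\forall p\in O,\ \forall v\in\operatorname{span}I,\ \exists t>0:\quad p\pm tv\in I. \tag{3.5}$$
Suppose that $\operatorname{span}I$ is infinite dimensional, and fix $p\in O$. Since $O$ is relatively weak\* open, there is a nonzero $v\in\operatorname{span}I$ with $(p+\mathbb Rv)\cap I\subset O$. An endpoint of this compact segment contradicts (3.5). Thus $K_Y^+$ is finite dimensional. It separates the points of $Y$, so $\dim Y<\infty$.

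Unit vectors on distinct extreme rays of $K_Y^+$ never lie in the same $1$-small set. So every nonempty set of such vectors has an isolated point, and there are at most countably many of them. Finally, $K$ is finite dimensional and pointed, so $K^+$ contains a translate of $D_{X^*}$. Hence $X$ is Asplund.

Conversely, assume the three conditions. Every face of the pointed cone $K_Y^+$ is determined by finitely many extreme rays, so there are countably many faces. Each relative interior point of a face $\Phi$ has a compact neighborhood in $\Phi$ whose points $p,q$ all satisfy $(1+\varepsilon)p-q\in\Phi$. Countably many such compact sets cover $K_Y^+$. By Baire's theorem, every nonempty compact set $\Delta\subset P$ has a nonempty relatively open subset that $\pi$ maps into one of them. Since $X$ is Asplund, this subset contains a nonempty relatively open set of norm diameter at most $\varepsilon$, which is then $\varepsilon$-small. □

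**Example 3.1.** The pair $(\mathbb R^n,\mathbb R^n_+)$ is an Asplund pair. The Lorentz cone in $\mathbb R^3$ and the positive cone of $\ell_2$ do not give Asplund pairs.

The closedness of $K-K$ cannot be dropped in Proposition 3.3. Let $X=\mathbb R\times\ell_2$ and $K=\{(t,x)\mid\|x\|_1\le t\}$, so that $K^+=\{(s,y)\mid s\pm y_i\ge0,\ \forall i\}$. At a nonzero point of $K^+$, only finitely many constraints are active, and the remaining ones are uniformly strict. So the point has an $\varepsilon$-small norm neighborhood among the points with the same active constraints. By separability, countably many $\varepsilon$-small sets cover $K^+$. Their weak\* closures are $\varepsilon$-small, and Baire's theorem shows that $(X,K)$ is an Asplund pair.

We turn to the whole cone $\mathscr C_K(X)$.

**Lemma 3.5.** *Suppose that $X$ is infinite dimensional or $K$ is not polyhedral. Then there exist $b>0$ and sequences $(p_k)\subset P$ and $(y_k)\subset X$ such that*
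$$d(y_k,K)\le b,\qquad p_k(y_k)=-1,\qquad p_k(y_j)\ge-\tfrac12\quad(j\ne k).$$

*Proof.* Assume first that $P$ is not norm compact. Take a $\delta$-separated sequence $(q_n)\subset P$, with $\delta>0$, and a weak\* cluster point $q$. For every finite dimensional subspace $H$ of $X^*$, all but finitely many $q_n$ satisfy $d(q_n,H)\ge\delta/3$.

Suppose that $p_j,y_j$ have been chosen for $j<k$, with $q(y_j)=0$. Let $H=\operatorname{span}\{q,p_1,\dots,p_{k-1}\}$. Choose $p_k$ among the $q_n$ so that $d(p_k,H)\ge\delta/3$ and $|p_k(y_j)|<1/2$ for $j<k$. Then there is $y_k$, annihilated by $H$, with $p_k(y_k)=-1$ and $\|y_k\|\le4/\delta$.

Assume now that $P$ is norm compact. Then $V=K^+\cap(-K^+)$ is finite dimensional. Write $X=V_\perp\oplus X_1$. We have $K^+=V+Q$, where $Q=K^+\cap X_1^\perp$ is a pointed cone. If $Q$ were finitely generated, then $K^+$ would be too, and so $X$ would be finite dimensional and $K$ polyhedral. In particular, $Q\neq\{0\}$.

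The closed convex hull of the unit sphere of $Q$ is norm compact. By Milman's theorem, it does not contain $0$, which is an extreme point of $Q$. Separation gives $e\in V_\perp$ with $p(e)\ge\|p\|$ on $Q$. The base $\Gamma=\{p\in Q\mid p(e)=1\}\subset P$ is compact and metrizable, and it has infinitely many extreme points. Choose pairwise disjoint relatively open sets $O_k\subset\Gamma$, each containing an extreme point.

Open slices form a neighborhood base at an extreme point of a compact convex set. So there is $y_k\in V_\perp$ with
$$\emptyset\ne\{p\in\Gamma\mid p(y_k)<0\}\subset O_k.$$
Rescale $y_k$ so that its minimum over $\Gamma$ is $-1$, and let $p_k$ attain this minimum. Then $p_k\in O_k$, so $p_k(y_j)\ge0$ for $j\neq k$. Moreover, $y_k+e$ is nonnegative on $K^+$ and hence belongs to $K$. Take $b=\|e\|$. □

**Theorem 3.2.** *The following assertions are equivalent:*

*(i) $X$ is finite dimensional and $K$ is polyhedral;*

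*(ii) for every Asplund space $Z$ and every $n\ge1$, the fuzzy sum rule holds on every closed subset of $Z\times\mathscr C_K(X)^n$;*

*(iii) the fuzzy sum rule holds on $\mathscr C_K(X)\times\mathscr C_K(X)$.*

*Proof.* The implication (i)⇒(ii) follows from Remark 2.1, Proposition 3.3 and Theorem 3.1, and (ii)⇒(iii) is clear.

Suppose that (i) fails, and take the sequences of Lemma 3.5. Let $\Delta$ be the set of weak\* cluster points of $(T_{p_k})$ in $\mathscr G_K(X)^*$. Given $u\in\mathscr G_K(X)$, choose disjoint infinite sets $I,I'\subset\mathbb N$ along which $u(p_k)$ tends to $\limsup_ku(p_k)$. Let $R$ and $R'$ be cluster points of $(T_{p_k})$ along $I$ and $I'$. Both belong to every slice of $\Delta$ defined by $u$. The set
$$C=\operatorname{cl}\big(\operatorname{conv}(\{0\}\cup\{y_j\mid j\in I\})+K\big)$$
satisfies $h(C,K)\le b$, $R(C)\le-1$ and $R'(C)\ge-1/2$. So the conclusion of Lemma 3.4 fails for $\delta<1/(2b)$, and (iii) fails. □

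## 4. FURTHER CALCULUS RULES AND APPLICATIONS

### 4.1. The extremal principle and related rules

In this subsection, $(X,K)$ is an Asplund pair and $E$ is the linear span of $\mathscr P_K(X)$ in $\mathscr G_K(X)$. Products with Asplund spaces are covered through the isometry in the proof of Theorem 3.1.

**Proposition 4.1.** *Let $\Omega_1,\Omega_2\subset\mathscr P_K(X)$ be closed, and let $\bar w\in\Omega_1\cap\Omega_2$. Suppose that $(\Omega_1-a)\cap\Omega_2=\emptyset$ for elements $a\in E$ of arbitrarily small norm. Then, for every $\varepsilon\in(0,1)$, there exist $w_i\in\Omega_i$ and $T_i\in\widehat N(\Omega_i,w_i)$, $i=1,2$, such that*
$$h(w_i,\bar w)<\varepsilon,\qquad\big|\,\|T_i\|-1\big|<\varepsilon,\qquad\|T_1+T_2\|<\varepsilon.$$

*Proof.* Let $0<\eta<\varepsilon/8$, and take such an element $a=m_A-m_B$ with $\|a\|<\eta^2$. Let $v=(v_1,v_2)$ be an $\eta$-Ekeland point of $\|w_1-w_2-a\|$ on $\Omega_1\times\Omega_2$ issued from $(\bar w,\bar w)$. Then $h(v_i,\bar w)<\eta$ and $u=v_1-v_2-a\ne0$. Put
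$$\Sigma=\{(s,p)\in\{-1,1\}\times P\mid su(p)\ge(1-\eta)\|u\|\}.$$
On a small closed ball of $\Omega_1\times\Omega_2$ centered at $v$, the norm $\|w_1-w_2-a\|$ equals the corresponding maximum over $\Sigma$. Apply Proposition 3.1 on this ball, with $F=w_1+B$, $G=w_2+A$ and $\varphi=\eta\|\cdot-v\|$.

We obtain $T$ with $\|T\|\le1$ and $T(u)\ge(1-\eta)\|u\|$. We also obtain points $v_i'$ within $\eta$ of $v_i$ that are local minima of $T+2\eta h(\cdot,v_1')$ on $\Omega_1$ and of $-T+2\eta h(\cdot,v_2')$ on $\Omega_2$. Lemma 3.3 gives points $w_i$ within $\eta$ of $v_i'$ and normals $T_i$ with $\|T_1+T\|\le4\eta$ and $\|T_2-T\|\le4\eta$. □

**Proposition 4.2.** *Let $Z$ be an Asplund space, let $F:Z\to\mathscr P_K(X)$ and $\varphi:\mathscr P_K(X)\to\mathbb R$ be Lipschitz, and let $z^*\in\widehat\partial(\varphi\circ F)(\bar z)$. Then, for every $\varepsilon>0$, there exist $z\in Z$, $A\in\mathscr P_K(X)$ and $T\in\widehat\partial\varphi(A)$ such that*
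$$\|z-\bar z\|<\varepsilon,\qquad h(A,F(\bar z))<\varepsilon,\qquad z^*\in\widehat\partial(T\circ F)(z)+\varepsilon D_{Z^*}.$$

*Proof.* Let $L\ge1$ be a common Lipschitz constant, and let $0<\eta<\varepsilon/(8L)$. For some $\rho>0$, the point $(\bar z,F(\bar z))$ minimizes
$$\varphi(A)-z^*(z)+\eta\|z-\bar z\|+L\,h(F(z),A)$$
on $(\bar z+\rho D_Z)\times\mathscr P_K(X)$. Give this set the metric $\max\{L\|z-z'\|,h(A,A')\}$. Proposition 3.1 yields $T_0$ and a point $(z_0,A_0)$, as close as we wish to $(\bar z,F(\bar z))$, such that $A_0$ and $z_0$ are local minima of
$$\varphi-T_0+\eta h(\cdot,A_0)\qquad\text{and}\qquad T_0\circ F-z^*+2\eta\|\cdot-z_0\|.$$
By Lemma 3.3, there are $A$ near $A_0$ and $T\in\widehat\partial\varphi(A)$ with $\|T-T_0\|\le2\eta$. Then $z_0$ is a local minimum of $T\circ F-z^*+4L\eta\|\cdot-z_0\|$. Apply Lemma 3.3 again, with $Z$ regarded as the set of singletons in $\mathscr P_{\{0\}}(Z)$. □

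**Remark 4.1.** If $X$ is separable, then so is $E$, and we obtain an exact rule. Let $\partial\varphi(\bar w)$ be the set of weak\* limits in $E^*$ of bounded sequences $T_k\in\widehat\partial\varphi(w_k)$ with $w_k\to\bar w$ and $\varphi(w_k)\to\varphi(\bar w)$. For $\varphi_1$ lower semicontinuous and $\varphi_2$ Lipschitz on a closed subset of $\mathscr P_K(X)$,
$$\partial(\varphi_1+\varphi_2)(\bar w)\subset\partial\varphi_1(\bar w)+\partial\varphi_2(\bar w).$$
Indeed, apply Proposition 3.2 to each $T_k$ with $\varepsilon=1/k$. The resulting subgradients of $\varphi_2$ are bounded, so they have a weak\* convergent subsequence. The subgradients of $\varphi_1$ are then bounded and converge along the same subsequence.

### 4.2. Set optimization problems and dual optimality conditions

Suppose that $\operatorname{int}K\ne\emptyset$, and fix $e\in\operatorname{int}K$. Let $Z$ be a Banach space, $M\subset Z$ be closed, and $F:Z\rightrightarrows X$. Following [5], a point $\bar z\in M$ is a *local weak $\ell$-minimum* of $F$ on $M$ if every $z\in M$ near $\bar z$ satisfies
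$$F(\bar z)\not\subset F(z)+\operatorname{int}K\qquad\text{or}\qquad F(\bar z)+\operatorname{int}K=F(z)+\operatorname{int}K.$$
We no longer assume that $(X,K)$ is an Asplund pair.

**Theorem 4.1.** *Let $F$ be continuous with respect to $h$, and assume one of the following:*

*(a) $X$ is Asplund and the values of $F$ are nonempty, compact and convex;*

*(b) $X$ is finite dimensional, $K$ is polyhedral, and the values of $F$ belong to $\mathscr C_K(X)$.*

*Let $\bar z$ be a local weak $\ell$-minimum of $F$ on $M$, and let $\varepsilon>0$. Then there exist $z\in M$ with $\|z-\bar z\|<\varepsilon$, and $p_1,\dots,p_n\in K^+$ with $\sum_ip_i(e)=1$, such that the function $g=\sum_i\inf p_i(F(\cdot))$ satisfies*
$$g(v)\ge g(z)-\varepsilon\big(\|v-z\|+h(F(v),F(z))\big)\quad\text{for all }v\in M\text{ near }z. \tag{4.1}$$
*If, in addition, $Z$ is Asplund and $F$ is Lipschitz around $\bar z$, then the $p_i$ can be chosen so that*
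$$0\in\widehat\partial g(z_1)+\widehat N(M,z_2)+\varepsilon D_{Z^*} \tag{4.2}$$
*for some $z_1\in Z$ and $z_2\in M$ within $\varepsilon$ of $\bar z$.*

*Proof.* Put $K_0=\{0\}$ in case (a) and $K_0=K$ in case (b). Then $(X,K_0)$ is an Asplund pair and $F$ takes values in $\mathscr P_{K_0}(X)$. Rescaling $e$ only rescales the multipliers, so we may assume $e+D_X\subset K$. The base $\Gamma=\{p\in K^+\mid p(e)=1\}$ is then a nonempty compact subset of $K_0^+\cap D_{X^*}$. Put
$$\psi(v)=\max_{p\in\Gamma}\big(m_{F(v)}(p)-m_{F(\bar z)}(p)\big).$$
If $\psi(v)=-\delta<0$, then separation gives $F(\bar z)-\delta e\subset F(v)+K$. So $F(\bar z)\subset F(v)+\operatorname{int}K$. Moreover, $F(\bar z)+\operatorname{int}K$ and $F(v)+\operatorname{int}K$ differ, because the elements of $\Gamma$ have different infima on them. Consequently, $\psi\ge0=\psi(\bar z)$ on $S=M\cap(\bar z+\rho D_Z)$ for some $\rho>0$.

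Since $F$ is continuous, the metric $\|v-v'\|+h(F(v),F(v'))$ is complete on $S$ and induces its original topology. Apply Proposition 3.1 to the pair $(X,K_0)$, with $\varphi=0$, $G\equiv F(\bar z)$, $\Sigma=\{1\}\times\Gamma$, and a tolerance smaller than $\min\{1,\varepsilon,\rho\}$. This gives (4.1).

If $F$ is $L$-Lipschitz around $\bar z$, use (4.1) with a smaller tolerance $\eta$. Then $z$ is a local minimum on $M$ of $g+\eta(1+L)\|\cdot-z\|$. The fuzzy sum rule in the Asplund space $Z$, applied twice, gives (4.2). □

**Remark 4.2.** Let $f$ be the embedding map associated with $F$ in [5]. Then $g=T\circ f$, where $T=\sum_iT_{p_i}$ is a finite sum of the functionals of [5, Proposition 3.5]. The scalarization result [5, Proposition 4.8] assumes that $F$ is a $K$-convex map and that $M$ is convex and compact. Neither is needed here.

The rule in [1] allows nonconvex values, but it involves a weak\* closed convex hull in $Z^*$. Condition (4.2) involves one subgradient of one scalarization, with an error measured in norm. For example, let $Z$ be a nonzero Hilbert space, $M=Z$ and $F(z)=\{-\|z\|e\}$. Every Fréchet subgradient of $g=-\|\cdot\|$ has norm one. So (4.2) rejects the point $0$, although $0$ is a convex combination of nearby subgradients.

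## 5. CONCLUDING REMARKS

Completeness and the Asplund property of the embedding space are not needed for a Fréchet calculus on the embedded cone. Theorems 3.1 and 3.2 give the exact conditions that replace them. They also show that passing from $F$ to $F+K$ can lose information that the calculus needs. For the Lorentz cone, the sum rule fails on pairs of $K$-precompact epigraphical sets, while it holds for compact convex sets, and Theorem 4.1(a) still applies.

Two limitations should be noted. The calculus is relative to the cone of sets, and we make no such claim for functions defined on the whole space $\mathscr G_K(X)$. Also, the necessity proofs use functions of two set variables. We do not know whether the sum rule on a single copy of $\mathscr P_K(X)$ already forces $(X,K)$ to be an Asplund pair.
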